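# Pair Encoding: The Cost of a Single Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

How much compression is lost when one merge hierarchy must serve every rule budget? In selected-occurrence pair encoding, every string of length $n$ is known to have a hierarchy whose prunings match every encoding within $O(\log^2 n)$ in both rule count and final length. We prove that a polylogarithmic loss is unavoidable, even on binary strings and with unlimited computation. If every binary string of length $n$ has a hierarchy with rule factor $\rho\ge\log n$ and length factor $\beta\ge2$, then
$$\beta^2\log^4\beta\cdot\log\rho=\Omega(\log n).$$
Thus a polylogarithmic rule factor forces a length factor of at least $(\log n)^{1/2-o(1)}$, and a constant length factor forces a rule factor $n^{\Omega(1)}$. The bounds concern prunings, which can only split tokens. If resegmentation is allowed, one ordered dictionary achieves the factors $(4,1)$. The hard strings encode iterated random sums of integers. The proof converts any cheap representation of pairwise sums into a representation of the summands at about half the cost, and repeats this step until a counting bound fails.

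## 1 Introduction

A merge list defines many tokenizers at once, since stopping it early gives a smaller vocabulary and a finer segmentation. Byte-pair encoding (BPE) has this property (Sennrich et al., 2016). Can one list, or more generally one hierarchy, be close to optimal at all vocabulary sizes?

The paper *Pair Encoding: Approximation and the Cost of a Strict Budget* (Anonymous, 2027) gives a positive answer up to polylogarithmic factors. For each string it builds a binary hierarchy, called a host. Every encoding with $r$ rules and $L$ tokens is matched by a pruning of the host with $O(\log^2n)\,r$ rules and $O(\log^2n)\,L$ tokens. That paper's hardness theorem concerns efficient algorithms with budget inflation close to one. It leaves open whether a better host, perhaps found by exhaustive search, achieves constant factors. We show that on some binary strings none does.

**The central obstruction.** Our strings consist of runs of one letter. We draw random seed integers, add random pairs of them, add random pairs of the results, and continue. The last layer supplies the run lengths.

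Each earlier layer gives an encoding. Moving down one layer shrinks the dictionary and doubles the number of tokens. A still smaller dictionary writes each run length in positional notation. This last encoding benefits from carries, because a sum of many numbers has hardly more digits than one of them. A hierarchy that has already split a run into summands must instead write out the digits of each summand. We prove that no choice of tokens avoids this conflict.

| Contribution | Main result |
|---|---|
| Tradeoff | For $\rho\ge\log n$ and $\beta\ge2$, universal factors $(\rho,\beta)$ require $\beta^2\log^4\beta\log\rho=\Omega(\log n)$ (Theorem 4.1). |
| Consequences | Polylogarithmic $\rho$ forces $\beta\ge(\log n)^{1/2-o(1)}$. Constant $\beta$ forces $\rho\ge n^{\Omega(1)}$. One host for all weighted objectives loses at least $(\log n)^{1/2-o(1)}$ (Corollary 4.2). |
| Cause | The loss vanishes under resegmentation, but persists for nested segmentations of unary corpora with arbitrary vocabularies (Section 5). |

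Table 1: All lower bounds are worst-case and use no complexity assumption. The first two rows concern closed prunings on binary strings, compared with selected-occurrence encodings.

Section 3 translates prunings into partitions of integers. Section 4 states the lower bound and explains its proof, and Section 5 identifies the constraint responsible for it. Appendices A–C contain the complete arguments.

## 2 Models and Prior Work

**Forests, hosts, and prunings.** We use the model of Anonymous (2027). Logarithms are binary.

A *forest* $F$ for a string $s$ has rules $X_i\to Y_iZ_i$, where each child is a terminal or an earlier label. It also has a sequence of roots whose yields concatenate to $s$, and every rule must be reachable from a root. Write $r(F)$ for the number of rules and $L(F)$ for the number of roots. Forests correspond exactly to executions in which each rule replaces a selected set of disjoint occurrences of a pair (Anonymous, 2027, Theorem 3.2). Put
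$$L^*(s,k)=\min_{r(F)\le k}L(F),\qquad \mathrm{WPF}_\lambda(s)=\min_F\{\lambda r(F)+L(F)\}.$$

A *host* is any forest for $s$. A set $D$ of its labels is *closed* if it contains the nonterminal children of its members. The *pruning* to $D$ expands roots until each is a terminal or has a label in $D$. Its length is $L_D$.

**Definition 2.1 (Universal host).** A host is *$(\rho,\beta)$-universal* if for every forest $F$ of $s$ it has a closed set $D$ with $|D|\le\rho\,r(F)$ and $L_D\le\beta L(F)$.

We do not restrict the depth of a host, its number of roots, or the time needed to find it. Different labels may have the same yield.

**Pair encoding and tokenization.** The closest result is Theorem 4.2 of Anonymous (2027), which constructs an $(O(\log^2n),O(\log^2n))$-universal host. Theorem K.2 of that paper exhibits one nearly optimal dictionary that cannot be cut down well to a strict budget. Its string is $\mathtt a^{2^h}$, for which another host is exactly optimal at every budget. Kozma & Voderholzer (2026) prove a linear length gap for the particular hierarchy built by BPE, again at equal budgets.

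Recent work proves strong inapproximability for binary tokenization at a strict budget, assuming $\mathrm P\ne\mathrm{NP}$ (Baliga et al., 2026; Bastan et al., 2026; Ion et al., 2026; Kastreva et al., 2026). Bastan et al. also give bicriteria algorithms that treat one budget at a time. None of these results limits which hosts exist. We know of no earlier unconditional bound that excludes every pair of constant factors.

**Hierarchical approximation.** Nesting the solutions for all budgets costs only a constant factor in metric $k$-center and $k$-median (Dasgupta & Long, 2005; Lin et al., 2010). Arutyunova & Röglin (2022) study this loss as the price of hierarchy. In pair encoding, we find that it is unbounded even when the budget is inflated by $n^{o(1)}$.

**Sources of the technique.** The connection between grammars for runs and addition chains is due to Charikar et al. (2005). Our extraction lemma adapts the argument of Katz & Trevisan (2000) for locally decodable codes: set aside frequently queried positions, find disjoint query sets, and sample. The same idea underlies cell sampling (Larsen, 2012). We pass from a random layer to all pairwise sums by the Occam argument of Blumer et al. (1987). Our contributions are the layered instance, a form of sampling that halves a hierarchical cost, and the iteration of these two steps.

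## 3 The Additive Geometry of a Hierarchy

Inside a run, a token is described by its length. Nested segmentations therefore become nested partitions of integers.

**Definition 3.1 (Refinement chain).** Let $z_1,\dots,z_N$ be positive integers. A *refinement chain* consists of multisets $A_{j,i}$ of positive integers, for $0\le j\le t$ and $1\le i\le N$, such that:

- $A_{j,i}$ has sum $z_i$;
- for $j\ge1$, the multiset $A_{j-1,i}$ is obtained from $A_{j,i}$ by replacing each member by a multiset with the same sum.

The *vocabulary* $V_j$ is the set of values used at level $j$. The *length* of that level is $\ell_j=\sum_i|A_{j,i}|$.

**Lemma 3.2 (Prunings give chains).** *Let*
$$s=\mathtt a^{z_1}\mathtt b\,\mathtt a^{z_2}\mathtt b\cdots\mathtt a^{z_N}\mathtt b^{e},\qquad e\ge1,\tag{1}$$
*and let $D_0,\dots,D_t$ be closed sets of one host for $s$. Then $z_1,\dots,z_N$ has a refinement chain with*
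$$|V_j|\le1+\sum_{l\le j}|D_l|,\qquad \ell_j\le L_{D_j}+N.$$

*Proof.* The sets $E_j=D_0\cup\dots\cup D_j$ are closed and increasing. The roots of a pruning are the maximal nodes of the unfolded host that are terminals or carry retained labels. Retaining more labels therefore coarsens the segmentation. Hence the segmentation for $E_{j-1}$ refines the one for $E_j$, and $L_{E_j}\le L_{D_j}$.

Let $A_{j,i}$ list the lengths of the nonempty intersections of the $i$th run of $\mathtt a$ with the roots for $E_j$. These multisets form a refinement chain. The size of $A_{j,i}$ is one more than the number of root boundaries strictly inside the run, which bounds $\ell_j$.

Each intersection is a maximal run of $\mathtt a$ in the yield of a root. For a rule $X\to YZ$, at most one maximal run in the yield of $X$ crosses the cut between the children. Every other one is a maximal run in the yield of a child. By induction along the creation order, each label of $E_j$ contributes at most one new length. The terminal $\mathtt a$ contributes the length one. □

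The lemma allows tokens to contain $\mathtt b$ and to span many runs, so two letters suffice.

## 4 Every Hierarchy Pays a Polylogarithmic Price

**Theorem 4.1 (Unconditional hierarchy barrier).** *There is an absolute constant $C$ with the following property. Let $n\ge4$, $\rho\ge\log n$, and $\beta\ge2$ satisfy*
$$\boxed{\log n\ \ge\ C\,\beta^2\log^4\beta\cdot\log\rho.}\tag{2}$$
*Then some string in $\{\mathtt a,\mathtt b\}^n$ has no $(\rho,\beta)$-universal host.*

**Corollary 4.2 (Length, budget, and weight).** *Each of the following holds, for all sufficiently large $n$, on some binary string of length $n$.*

1. *For fixed $c\ge1$, every $(\log^cn,\beta)$-universal host has*
$$\beta=\Omega\!\left(\frac{\sqrt{\log n}}{(\log\log n)^{5/2}}\right).$$
2. *For fixed $\beta\ge2$, every $(\rho,\beta)$-universal host has $\rho>n^{1/(C\beta^2\log^4\beta)}$.*
3. *For every host there is a dyadic weight $\lambda>0$ at which every closed set satisfies*
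$$\lambda|D|+L_D=\Omega\!\left(\frac{\sqrt{\log n}}{(\log\log n)^{5/2}}\right)\mathrm{WPF}_\lambda(s).$$

Consequently, the exponent $2$ in the universal-host theorem of Anonymous (2027) cannot be replaced by any constant below $1/2$. The same holds for that paper's weighted approximation, as long as one host serves all weights.

The state after the first $k$ steps of an execution is a closed pruning of its final forest. The bounds therefore also apply to the prefixes of any single merge list, however it was trained, when they are compared with $L^*(s,k)$.

### 4.1 Layered sums versus digits

Fix an integer $B\ge2$, which will be the permitted length factor. Let $t$ be the least positive integer with $2^t\ge32B(t+1)$, and put
$$K=4B(t+1),\qquad q=2K,\qquad d=8t(q+1).\tag{3}$$
Then $t=O(\log B)$ and $d=O(B\log^2B)$. Let $R\ge2$ be an integer with $R\ge d^2\log R$, which will be the permitted vocabulary factor. Put
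$$Q=R^d,\qquad P_j=R^{2d+5(j-1)}\quad(0\le j\le t+1),\qquad N=P_{t+1}.\tag{4}$$

We draw lists $G_1,\dots,G_{t+1}$, where $G_j$ has $P_j$ entries.

- The entries of $G_1$, called *seeds*, are independent and uniform in $\{1,\dots,Q^{d-1}\}$.
- Each entry of $G_{j+1}$ is the sum of the entries of $G_j$ at two uniform indices. All indices are chosen independently, with replacement.

Write $G_{t+1}=(z_1,\dots,z_N)$. Every entry of every list is at most $2^tQ^{d-1}<Q^d$. Define
$$m_0=d,\qquad m_j=2^{t+1-j}\quad(1\le j\le t).$$

For each $0\le j\le t$, some set of at most $P_j$ integers represents every $z_i$ with at most $m_j$ summands. For $j\ge1$, take the entries of $G_j$. For $j=0$, take the digit values $cQ^h$ with $1\le c<Q$ and $0\le h<d$. There are fewer than $dQ\le P_0$ of these.

**Theorem 4.3 (Layered sums have no good chain).** *With probability at least $1-(t+1)e^{-R^3}$, the list $G_{t+1}$ has no refinement chain satisfying*
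$$|V_j|\le RP_j\quad\text{and}\quad\ell_j\le Bm_jN\qquad\text{for all }0\le j\le t.\tag{5}$$

**Why the natural chains fail.** Using digits from the top level costs about $d$ pieces per run, where two suffice. Following the sums down to level $j\ge2$ and then switching to digits costs about $m_jd$ pieces, where $2m_j$ suffice. Following the sums all the way to the seeds costs about $2^td$ digits, where $d$ suffice. Each choice loses more than $B$. A general chain may use pieces unrelated to the layers, and the next lemma handles those.

### 4.2 Halving the cost of any representation

For a finite set $S$ of integers, let $\langle S\rangle_u$ be the set of sums of at most $u$ terms from $S\cup(-S)$. Repetition is allowed, and the empty sum is zero.

Let $V$ be a finite set of positive integers with prices $\kappa:V\to[1,\infty]$. For a finite multiset $X$ over $V$, write $\Sigma X$ for its sum and $\kappa(X)$ for its total price. Define
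$$c(z;S,u)=\min\{\kappa(X):z-\Sigma X\in\langle S\rangle_u\},\qquad\min\varnothing=\infty.\tag{6}$$
This is the price of $z$ when $u$ signed terms from $S$ are free. We score prices by
$$\phi(w)=\max\{0,1-w/K\},\qquad\phi(\infty)=0.$$
On $[0,\infty]$ this function is convex and nonincreasing, with values in $[0,1]$.

**Lemma 4.4 (Halving).** *Let $K\ge1$ be an integer and $q=2K$. Let $0<p\le\min\{\varepsilon,1/(2q)\}$, and let $g_1,\dots,g_P$ be integers with $P\ge p^{-(2q+12)}$. For all $V,\kappa,S,u$ as above, there is a set $T\subseteq V\cup\{g_1,\dots,g_P\}$ with $|T|\le4p(|V|+P)$ such that*
$$\mathbb E_x\,\phi\big(c(g_x;S\cup T,u+q+1)\big)\ \ge\ \mathbb E_{x,y}\,\phi\big(\tfrac12c(g_x+g_y;S,u)\big)-5\varepsilon.\tag{7}$$
*Here $x$ and $y$ are independent uniform indices.*

**Proof mechanism.** Assign to $x$ the values that often appear in representations of $g_x+g_y$ as $y$ varies. After a few values are made free, most pairs of indices have disjoint assignments. Each index then pays about half the price of the pair.

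The unassigned values change with $y$. A small random sample therefore contains all of them, together with $g_y$, for some suitable $y$. Making the sample free and subtracting $g_y$ leaves a cheap representation of $g_x$. Appendix A gives the proof.

### 4.3 From repeated halving to a counting contradiction

Suppose a chain satisfies (5). We price each value in $V_j$ by a weighted count of the pieces needed to refine it through all lower levels. The length bounds make the entries of $G_{t+1}$ cheap on average.

The prices at level $j$ depend only on $V_0,\dots,V_j$. These sets are too small to memorize the random choices in $G_{j+1}$. If the entries of $G_{j+1}$ are cheap on average, then so are all pairwise sums from $G_j$. Lemma 4.4 makes the entries of $G_j$ half as expensive, and the argument repeats.

After $t$ rounds, half of the seeds are signed sums of at most $d/4$ members of one small set. Random seeds have no such description. Appendix B proves Theorem 4.3 in this way. Appendix C builds the comparison forests and applies Lemma 3.2 to obtain Theorem 4.1 and Corollary 4.2.

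## 5 Nested Dictionaries and Nested Boundaries

A merge list nests its dictionaries and also its token boundaries. The first requirement costs little, by the doubling argument familiar from incremental approximation (Lin et al., 2010).

**Proposition 5.1 (Resegmentation removes the loss).** *Every nonempty string has a creation-ordered list of binary rules such that, for each $k\ge1$, a prefix of at most $4k$ rules permits a segmentation into at most $L^*(s,k)$ tokens.*

*Proof.* Using fresh labels, concatenate optimal dictionaries for the budgets $1,2,4,\dots$, up to the first power of two that is at least $n$. We may assume $k\le n$. If $2^i$ is the least power of two with $2^i\ge k$, the dictionaries through budget $2^i$ contain fewer than $2^{i+1}<4k$ rules. Use the roots belonging to the last of them. □

The second requirement is costly even without merge rules. Consider a corpus of nonempty documents, each segmented separately into arbitrary words. Call a family of segmentations *nested* if it is totally ordered by refinement. Call it *$(\rho,\beta)$-universal* if every segmentation with $k$ distinct words and $L$ tokens is matched by a member with at most $\rho k$ distinct words and $\beta L$ tokens.

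**Proposition 5.2 (Unary corpora).** *Under the hypotheses of Theorem 4.1, some unary corpus of total length at most $n$ has no nested $(\rho,\beta)$-universal family. Conversely, for each integer $\beta\ge1$, every such corpus has a nested $(\beta n^{1/\beta},\beta)$-universal family.*

Thus, on unary corpora, a fixed integer length factor $\beta\ge2$ requires polynomial vocabulary inflation in the worst case. The exponent lies between $1/(C\beta^2\log^4\beta)$ and $1/\beta$. The proof is in Appendix C.3.

## 6 The Remaining Frontier

The best common factor for a universal host is $(\log n)^{\Theta(1)}$. Our lower bound is $(\log n)^{1/2-o(1)}$, and the construction of Anonymous (2027) gives $O(\log^2n)$. We do not determine the exponent.

The square in (2) has two sources. Run lengths need about $\beta$ digits, or positional notation would already be competitive. Each digit needs about $\beta\log\rho$ bits, so that the layers are large enough for Lemma 4.4. The second factor comes from the Katz–Trevisan sampling step, and we do not know whether it is necessary.

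Our strings rely on long runs, and our comparison forests use selected occurrences. We make no claim about natural text, or about comparisons restricted to full left-to-right merges.

## A Proof of the Halving Lemma

Put $\alpha=\mathbb E_{x,y}\,\phi(\frac12c(g_x+g_y;S,u))$. Call $(x,y)$ *active* if $c(g_x+g_y;S,u)<2K$. Inactive pairs contribute zero to $\alpha$.

For each active pair, fix a multiset $X_{xy}=X_{yx}$ attaining the minimum in (6). Since prices are at least one, $X_{xy}$ has at most $q$ members.

### A.1 Assigning values to indices

Let $\theta=p^{q+4}$. Let $W_x$ contain the values that occur in $X_{xy}$ for at least $\theta P$ indices $y$ with $(x,y)$ active. Counting occurrences gives $|W_x|\le q/\theta$.

Let $T_0$ contain the values that belong to $W_x$ for at least $q/(\theta p)$ indices $x$. A second count gives $|T_0|\le pP$. Put $U_x=W_x\setminus T_0$.

For fixed $x$, the number of indices $y$ with $U_x\cap U_y\ne\varnothing$, including possibly $y=x$, is at most
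$$\frac q\theta\cdot\frac q{\theta p}=q^2p^{-(2q+9)}\le p^{-(2q+11)}\le pP\le\varepsilon P.\tag{8}$$

### A.2 Dividing the price

For an active pair, let $X_{xy}|U_x$ be the submultiset of members lying in $U_x$, and put
$$\tau(x,y)=\phi\big(\kappa(X_{xy}|U_x)\big).$$
For an inactive pair put $\tau(x,y)=0$.

If $(x,y)$ is active and $U_x\cap U_y=\varnothing$, then $\kappa(X_{xy}|U_x)+\kappa(X_{xy}|U_y)\le\kappa(X_{xy})$. Because $\phi$ is convex and nonincreasing,
$$\phi\big(\tfrac12\kappa(X_{xy})\big)\le\tfrac12\big(\tau(x,y)+\tau(y,x)\big).$$
Write $\bar\tau(x)=\mathbb E_y\tau(x,y)$. Averaging and using (8) gives
$$\mathbb E_x\bar\tau(x)\ge\alpha-\varepsilon.\tag{9}$$

### A.3 Disjoint remainders

Fix $x$ with $\bar\tau(x)>\varepsilon$, and let
$$Y_x=\{y:\tau(x,y)\ge\bar\tau(x)-\varepsilon\}.$$
Every $y\in Y_x$ forms an active pair with $x$. Since $\tau\le1$, we have $\bar\tau(x)\le|Y_x|/P+\bar\tau(x)-\varepsilon$, so $|Y_x|\ge\varepsilon P$.

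The *remainder* of $y\in Y_x$ is the set of values of $X_{xy}$ outside $W_x$. Repeatedly select an index of $Y_x$, then discard it together with all indices whose remainders meet its remainder. A value outside $W_x$ belongs to fewer than $\theta P$ remainders. Each selection therefore discards at most $1+q\theta P\le2q\theta P$ indices. We obtain at least
$$\frac{\varepsilon}{2q\theta}\ge\frac{p^2}\theta=p^{-(q+2)}\tag{10}$$
selected indices with pairwise disjoint remainders.

### A.4 Sampling the free set

Sample each value in $V$ and, separately, each index in $\{1,\dots,P\}$, all independently with probability $p$. An index $y$ selected for $x$ *resolves* $x$ if $y$ and every value in its remainder are sampled. This has probability at least $p^{q+1}$. For fixed $x$, these events are independent over the selected indices.

Say that $x$ *fails* if $\bar\tau(x)>\varepsilon$ and no selected index resolves it. By (10), this has probability at most $e^{-1/p}\le p\le\varepsilon$.

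By Markov's inequality, more than $3p(|V|+P)$ items are sampled with probability at most $1/3$. Likewise, more than $3\varepsilon P$ indices fail with probability at most $1/3$. Fix an outcome in which neither happens. Let $T$ consist of $T_0$, the sampled values, and the integers $g_y$ at sampled indices. Then $|T|\le4p(|V|+P)$.

Suppose $y$ resolves $x$. Split $X_{xy}$ into $X'=X_{xy}|U_x$ and the remaining multiset $X''$. Each member of $X''$ lies in $T_0$ or in the remainder of $y$, and hence in $T$. Therefore
$$g_x-\Sigma X'=(g_x+g_y-\Sigma X_{xy})+\Sigma X''-g_y\ \in\ \langle S\cup T\rangle_{u+q+1}.$$
It follows that
$$\phi\big(c(g_x;S\cup T,u+q+1)\big)\ge\tau(x,y)\ge\bar\tau(x)-\varepsilon.$$
The lower bound $\bar\tau(x)-\varepsilon$ also holds trivially when $\bar\tau(x)\le\varepsilon$. Failing indices reduce the average by at most $3\varepsilon$. Together with (9), this proves (7). □

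## B Descent Through the Layers

This appendix proves Theorem 4.3. Use the parameters (3)–(4), and set
$$\varepsilon=\frac1{24t},\qquad p=R^{-7t},\qquad u_j=(t-j)(q+1)\quad(0\le j\le t).$$
We have $R\ge d\ge\max\{24t,2q\}$, so $p\le\min\{\varepsilon,1/(2q)\}$. Also $t\ge5$, so $q\ge34$. Hence, for $j\ge1$,
$$P_j\ge R^{2d}=R^{16t(q+1)}\ge R^{7t(2q+12)}=p^{-(2q+12)}.$$
Lemma 4.4 therefore applies to each of $G_1,\dots,G_t$.

### B.1 One price for all lower levels

Given any finite sets $V_0,\dots,V_j$ of positive integers, define prices recursively. Put $\kappa_0(v)=1$ for $v\in V_0$. For $j\ge1$ and $v\in V_j$, put
$$\kappa_j(v)=1+\frac{m_j}{m_{j-1}}\min\{\kappa_{j-1}(X):X\text{ is a multiset over }V_{j-1},\ \Sigma X=v\}.\tag{11}$$
Let $c_j$ be the function (6) for $(V_j,\kappa_j)$. It is determined by the sets $V_0,\dots,V_j$ alone.

Replacing each member of a multiset by a minimizer in (11) preserves its sum. Thus, for all $z,S,u$ and $j\ge1$,
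$$c_j(z;S,u)\ge\frac{m_j}{m_{j-1}}\,c_{j-1}(z;S,u).\tag{12}$$
The ratio is $1/2$ for $j\ge2$, and $2^t/d$ for $j=1$.

### B.2 Small vocabularies cannot memorize a layer

For $0\le j\le t$, call $(V_0,\dots,V_j,S)$ *small* if all its sets lie in $\{1,\dots,Q^d-1\}$, with $|V_l|\le RP_l$ and $|S|\le P_0$. Associate with it a test function $f:\mathbb Z\to[0,1]$:

- for $j\ge1$, let $f(z)=\phi(\frac12c_j(z;S,u_j))$;
- for $j=0$, let $f$ be the indicator of $\langle V_0\cup S\rangle_{d/4}$.

Let $\mu_j$ be the distribution from which the entries of $G_{j+1}$ are drawn, given the earlier lists. Thus $\mu_0$ is uniform on $\{1,\dots,Q^{d-1}\}$. For $j\ge1$, $\mu_j$ is the law of the sum of two independent uniform entries of $G_j$. Averages over a list count multiplicity.

**Lemma B.1 (Uniform sampling bound).** *With probability at least $1-(t+1)e^{-R^3}$, for every $0\le j\le t$ and every small tuple at level $j$,*
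$$\mathbb E_{z\in G_{j+1}}f(z)\le\mathbb E_{z\sim\mu_j}f(z)+\varepsilon.\tag{13}$$

*Proof.* The size bounds of a small tuple sum to at most $3RP_j$. List each set and pad it with zeros to its size bound. Since $\log Q^d=d^2\log R\le R$, the number of small tuples is at most
$$(Q^d)^{3RP_j}\le2^{3R^2P_j}.$$

Condition on the earlier lists and fix a tuple. Hoeffding's inequality (1963) states that the average of $P$ independent $[0,1]$-valued variables exceeds its expectation by more than $\varepsilon$ with probability at most $e^{-2\varepsilon^2P}$. Here $P=R^5P_j$ and $\varepsilon\ge1/R$, so (13) fails with probability at most $e^{-2R^3P_j}$.

A union bound gives failure probability at most $e^{-R^3}$ at level $j$. Summing over $j$ proves the lemma. □

Fix lists for which Lemma B.1 holds. Because (13) covers all small tuples, we may apply it to tuples that depend on the lists.

### B.3 The induction

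Suppose a refinement chain satisfies (5). Its vocabularies lie in $\{1,\dots,Q^d-1\}$. Use them to define the prices (11).

For $j=t,t-1,\dots,1$, we construct $S_j\subseteq\{1,\dots,Q^d-1\}$ such that
$$|S_j|\le\frac{t-j}tP_0,\qquad\mathbb E_{z\in G_{j+1}}\phi\big(\tfrac12c_j(z;S_j,u_j)\big)\ge\frac34-6\varepsilon(t-j).\tag{14}$$

**The top level.** The refinements in the chain are candidates in (11). Hence
$$\frac{\kappa_j(A_{j,i})}{m_j}\le\frac{|A_{j,i}|}{m_j}+\frac{\kappa_{j-1}(A_{j-1,i})}{m_{j-1}}\qquad(1\le j\le t).$$
Sum over $j$ and average over $i$. Since $m_t=2$ and $\kappa_0(A_{0,i})=|A_{0,i}|$,
$$\mathbb E_i\,\tfrac12c_t(z_i;\varnothing,0)\le\sum_{j=0}^t\frac{\ell_j}{m_jN}\le B(t+1)=\frac K4.$$
As $\phi(w)\ge1-w/K$, statement (14) holds with $S_t=\varnothing$.

**One step down.** Assume (14) at level $j\ge1$, and write $G_j=(g_1,\dots,g_{P_j})$. The tuple $(V_0,\dots,V_j,S_j)$ is small, so (13) gives
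$$\mathbb E_{x,y}\,\phi\big(\tfrac12c_j(g_x+g_y;S_j,u_j)\big)\ge\frac34-6\varepsilon(t-j)-\varepsilon.$$
Apply Lemma 4.4 to $(V_j,\kappa_j)$. It supplies a set $T\subseteq\{1,\dots,Q^d-1\}$ with
$$|T|\le8pRP_t=8R^{1-2t}P_0\le P_0/t.$$
Put $S_{j-1}=S_j\cup T$. This set obeys the required size bound. Since $u_{j-1}=u_j+q+1$,
$$\mathbb E_{z\in G_j}\phi\big(c_j(z;S_{j-1},u_{j-1})\big)\ge\frac34-6\varepsilon(t-j+1).\tag{15}$$
If $j\ge2$, then $c_j\ge\frac12c_{j-1}$ by (12). Because $\phi$ is nonincreasing, (15) implies (14) at level $j-1$.

### B.4 The seeds have no short descriptions

At $j=1$, the right side of (15) equals $1/2$. We have $|S_0|\le P_0$ and $u_0=d/8$. Since $\phi\le1$, at least half of the entries $z$ of $G_1$ have a positive score, which means $c_1(z;S_0,d/8)<K$.

By (12) and $2^t\ge8K$, each such entry satisfies
$$c_0(z;S_0,d/8)<\frac{Kd}{2^t}\le\frac d8.$$
Prices at level zero equal one. Thus at least half of the entries of $G_1$ lie in $Z=\langle V_0\cup S_0\rangle_{d/4}$.

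On the other hand,
$$2|V_0\cup S_0|+1\le2(R+1)P_0+1\le R^5P_0=Q^2,$$
so $|Z|\le Q^{d/2}$. Hence $\mu_0(Z)\le Q^{1-d/2}\le1/4$. By (13) at level zero, the fraction of entries of $G_1$ in $Z$ is at most $1/4+\varepsilon<1/2$. This contradiction proves Theorem 4.3. □

## C Comparison Forests and the Consequences

### C.1 Proof of Theorem 4.1

Take $B=\lceil3\beta\rceil$ and $R=\lceil13\rho^2\rceil$. Then $d=O(\beta\log^2\beta)$ and $\log R=O(\log\rho)$, with absolute constants. For a sufficiently large $C$, hypothesis (2) gives
$$2d^2\log R\le\log n\le\rho\le R.$$
Theorem 4.3 therefore applies, and its success probability is positive. Fix lists for which no chain satisfies (5). Since
$$\sum_i(z_i+1)\le NQ^d=R^{d^2+2d+5t}\le R^{2d^2}\le n,$$
we can choose $e\ge1$ so that the string (1) has length exactly $n$.

We build forests $F_0,\dots,F_t$ for this string. Any run of length at most $n$ can be made into one token with at most $2\log n$ rules, by doubling and appending single letters. Each forest does this for $\mathtt b^e$ and leaves the other copies of $\mathtt b$ as roots.

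- **The digit forest $F_0$.** Create the tokens $\mathtt a^{cQ^h}$, for $1\le c<Q$ and $0\le h<d$, in increasing order of length. Each is a terminal or the concatenation of two earlier tokens. This takes at most $dQ\le P_0$ rules. Write each run by its nonzero digits.
- **The layer forest $F_j$, $j\ge1$.** Create a token for each seed, using at most $2P_1\log n$ rules. Add one rule for each entry of $G_2,\dots,G_j$. Write each run as its $m_j$ summands from $G_j$.

Delete unreachable rules. In every case,
$$r(F_j)\le6P_j\log n,\qquad L(F_j)\le(m_j+1)N\le2m_jN.$$

A $(\rho,\beta)$-universal host would have closed sets $D_j$ with $|D_j|\le6\rho P_j\log n$ and $L_{D_j}\le2\beta m_jN$. Since $\sum_{l\le j}P_l\le2P_j$, Lemma 3.2 would give a chain with
$$|V_j|\le1+12\rho P_j\log n\le RP_j,\qquad\ell_j\le2\beta m_jN+N\le Bm_jN.$$
This chain satisfies (5), a contradiction. □

### C.2 Proof of Corollary 4.2

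A universal host remains universal when either factor is increased.

For part 1, take $\rho=\log^cn$ and
$$\beta_c=\frac{\sqrt{\log n/(Cc)}}{(\log\log n)^{5/2}}.$$
For large $n$ we have $2\le\beta_c\le\log n$, so (2) holds with $\beta=\beta_c$.

For part 2, take $\rho=n^{1/(C\beta^2\log^4\beta)}$. This exceeds $\log n$ for large $n$, and (2) holds with equality.

For part 3, suppose a host has, for every $\lambda=2^h$ with $h\in\mathbb Z$, a pruning of cost at most $\gamma\,\mathrm{WPF}_\lambda(s)$, where $\gamma\ge1$. Given a forest $F$ with $r(F)\ge1$, choose such a $\lambda$ with $L(F)\le\lambda r(F)<2L(F)$. The corresponding pruning satisfies
$$\lambda|D|+L_D\le\gamma\big(\lambda r(F)+L(F)\big),$$
so $|D|\le2\gamma\,r(F)$ and $L_D\le3\gamma L(F)$. The rule-free forest is matched by $D=\varnothing$.

The host is therefore $(2\gamma,3\gamma)$-universal. With $\gamma=\beta_1/3$, this is impossible on the string from part 1 with $c=1$. □

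### C.3 Proof of Proposition 5.2

Use the integers from Appendix C.1 as the documents $\mathtt a^{z_1},\dots,\mathtt a^{z_N}$. By Section 4.1, for each $0\le j\le t$ this corpus has a segmentation with at most $P_j$ distinct words and $m_jN$ tokens. A nested universal family would contain a member $\sigma_j$ with at most $\rho P_j$ distinct words and $\beta m_jN$ tokens.

At level $j$, take the coarsest of $\sigma_0,\dots,\sigma_j$. It has at most $\rho P_j$ distinct words and no more tokens than $\sigma_j$. These segmentations form a refinement chain satisfying (5), a contradiction.

For the converse, write every document length in base $\lfloor n^{1/\beta}\rfloor+1$. This uses at most $\beta$ tokens per document and at most $\beta n^{1/\beta}$ distinct words. Every competing segmentation has at least one distinct word and at least one token per document. The digit segmentation alone is therefore a $(\beta n^{1/\beta},\beta)$-universal family. □
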